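\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.3in,9in}]{geometry}
\usepackage[round]{natbib}

\newcommand{\T}{^\intercal}
\newcommand{\bx}{\bar{x}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}

\title{\textbf{A Short Error Analysis of Cone Projected Power Iteration\\ via a Single Test Vector}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Yi and Neykov (2020), which bounds the error of cone projected power iteration by two cone-restricted norms of the noise. We pair the optimality condition of the projection with one vector from the tangent cone. The resulting inequality shows that the iterates stay correlated with the principal eigenvector, and it also gives both error rates. The constants $8$ and $41$ of the original theorem improve to $3$ and $3/\sqrt2$, and only one of its four conditions on the stopping tolerance is needed.
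\end{abstract}

{\small\textbf{\textit{Keywords---}} Principal component analysis; Projected power method; Convex cone; Tangent cone.}

\section{Introduction}

Principal component analysis summarizes data by the leading eigenvectors of a covariance matrix. When the dimension is comparable to the sample size or larger, the sample eigenvectors can be inconsistent \citep{JL}, and one needs prior information about the target. Shape information, such as non-negativity or monotonicity, places the principal eigenvector in a known convex cone $K$.

For this setting \citet{YN} studied power iteration with a projection onto $K$ after every multiplication. Their main result, Theorem 4.1 of that paper, is a deterministic error bound which allows any ratio between the two leading eigenvalues. It is the smaller of two rates. The slow rate involves the norm of the noise restricted to $K$, and the fast rate involves its norm restricted to the tangent cone at the eigenvector $\bx$.

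In this paper we derive the whole theorem from one inequality. If a step of the algorithm on the matrix $A$ takes $u$ to $v$, then
\[
z\T Au\ge 0,\qquad\text{where } z=(\bx\T v)v-\bx .
\]
The vector $z$ lies in the tangent cone, and its length is the sine of the angle between $v$ and $\bx$. The rank-one part of the signal contributes a negative multiple of $\|z\|^2$ to $z\T Au$. The noise and the rest of the signal can each be bounded in one line.

\subsection{Related Work}

The closest work is the original proof \citep[Appendix E]{YN}, and we know of no other proof of this theorem. We keep its plan, which is to bound $\bx\T v_t$ from below and then examine the last step. We also keep its starting point: the positivity of $\bx\T v$ and the inequality above, in the form $\bx\T Au\le(v\T Au)(\bx\T v)$, both appear there.

The difference is that Yi and Neykov estimate the two sides of this inequality separately. Their lower bound on $\bx\T v_t$ then relies on the monotonicity of $v_t\T Av_t$ and on the fixed points of a fractional linear map. Each rate has its own chain of estimates. For the fast rate they expand four noise terms around $\bx$, offset copies of $\bx\T E\bx$ against each other, where $E$ is the noise, and solve a quadratic inequality. When the two sides are kept together as $z\T Au$, none of these steps is needed. Testing an eigenvector equation against a direction orthogonal to the eigenvector is a classical idea, which underlies the $\sin\theta$ theorem of \citet{DK}. Our argument is a version of it for cones.

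Projected power methods have also been analyzed in other models. \citet{YZ} treat sparse vectors through a restricted operator norm. \citet{DMR} treat convex cones, using a shifted iteration for a rank-one signal in Wigner noise. \citet{Liu} prove a contraction for generative priors, provided that the initial correlation exceeds twice the ratio of the second eigenvalue to the first. \citet{WLP} treat unions of subspaces in the spiked covariance model with a sufficiently strong spike. We use none of these results.

\subsection{Organization}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:algo} recalls the algorithm, states the bounds and gives two examples. Section \ref{sec:disc} is a short discussion. Appendix \ref{app:tools} lists the elementary facts we use, and Appendix \ref{app:proof} proves the bounds.

\section{Notation and Preliminary}\label{sec:prelim}

\subsection{Problem Formulation}

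Let $K\subseteq\mathbb R^p$ be a closed convex cone. Let $\bar A$ be a positive semidefinite matrix whose two largest eigenvalues are $\lambda>\mu$, and write $\nu=\lambda-\mu$. We assume that $K$ contains a unit vector $\bx$ with $\bar A\bx=\lambda\bx$. The task is to estimate $\bx$ from $A=\bar A+E$. \citet{YN} also take $A$ to be positive semidefinite. We need this only in Section \ref{sec:conv}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{p-1}$ for the unit sphere, $\Pi_K$ for the Euclidean projection onto $K$, and $\wedge$ for the minimum. The tangent cone at $\bx$ and the norm of $E$ restricted to a cone $C$ are
\[
\mathcal T_K(\bx)=\{s(w-\bx):s\ge0,\ w\in K\},\qquad
\|E\|_C=\sup_{x,y\in C\cap\mathbb S^{p-1}}|x\T Ey| .
\]
We abbreviate
\[
\varepsilon=\|E\|_K,\qquad \tau=\|E\|_{\mathcal T_K(\bx)} .
\]
The constants $c_{-1}$ and $c_1$ of the original theorem are recalled in Appendix \ref{app:const}.

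\section{Cone Projected Power Iteration}\label{sec:algo}

\subsection{Algorithm}

Given a start $v_0\in K\cap\mathbb S^{p-1}$ and a tolerance $\Delta$, Algorithm 1 of \citet{YN} computes
\begin{equation}\label{eq:iter}
v_t=\frac{\Pi_KAv_{t-1}}{\|\Pi_KAv_{t-1}\|},\qquad t=1,2,\dots,
\end{equation}
and returns the first $v_t$ with $\|v_t-v_{t-1}\|\le\Delta$.

The condition $v_0\in K\cap\mathbb S^{p-1}$ is in force throughout. It is implicit in the original theorem, whose proof uses $|\bx\T Ev_0|\le\|E\|_K$. Example \ref{ex:start} shows that the theorem is false for starts outside $K$.

\subsection{Convergence}\label{sec:conv}

For completeness we recall why the algorithm stops. The argument is that of \citet[Proposition 4.1]{YN}; see also \citet{JNRS}. Our error bounds do not depend on it.

\begin{proposition}[Termination]\label{prop:stop}
If $A$ is positive semidefinite, $Av_0\ne0$ and $\Delta>0$, then the algorithm stops after finitely many steps.
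\end{proposition}

\begin{proof}
Put $q_t=v_t\T Av_t$ and $r_t=\|\Pi_KAv_{t-1}\|$, so that $q_0>0$. Suppose $q_{t-1}\ge q_0$. The projection properties \eqref{eq:moreau} give $r_t\ge q_{t-1}>0$, so $v_t$ is defined. They also give $v_t\T Av_{t-1}=r_t$ and $q_{t-1}\le r_t\,v_{t-1}\T v_t$. Since $A$ is positive semidefinite,
\[
q_t-q_{t-1}\ge2(v_t-v_{t-1})\T Av_{t-1}\ge2r_t(1-v_{t-1}\T v_t)\ge q_0\|v_t-v_{t-1}\|^2 .
\]
As $q_t\le\lambda+\varepsilon$, the squared step lengths are summable.
\end{proof}

\subsection{Upper Bound}

We first state a bound that is valid for every tolerance.

\begin{theorem}[$L_2$ Error at an Arbitrary Tolerance]\label{thm:main}
Suppose that $\bx\T v_0\ge c>0$ and $\varepsilon\le c(1-c)\nu$. Then every iterate in \eqref{eq:iter} is well defined and satisfies $\bx\T v_t\ge c$. Whenever $\|v_t-v_{t-1}\|\le\Delta$,
\begin{equation}\label{eq:main}
\|v_t-\bx\|\le\sqrt{\frac{2(\varepsilon+\mu\Delta)}{c\nu}}\ \wedge\ \frac{\sqrt2\,(\tau+\mu\Delta)}{c\nu}.
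\end{equation}
\end{theorem}

In particular these hypotheses give $Av_0\neq0$, as Proposition \ref{prop:stop} requires. The original theorem follows by taking $c=c_0\wedge c_1$.

\begin{corollary}[The Yi--Neykov Theorem with Smaller Constants]\label{cor:yn}
Suppose that $\nu\ge(3+2\sqrt2)\|E\|_K$, $\bx\T v_0\ge c_0>c_{-1}$ and $\Delta\le\|E\|_K/(2\lambda)$. Then the output $v_t$ satisfies
\begin{equation}\label{eq:yn}
\|v_t-\bx\|\wedge\|v_t+\bx\|=\|v_t-\bx\|\le
\sqrt{\frac{3\|E\|_K}{(c_0\wedge c_1)\nu}}\ \wedge\
\frac{(3/\sqrt2)\,\|E\|_{\mathcal T_K(\bx)}}{(c_0\wedge c_1)\nu}.
\end{equation}
\end{corollary}

Theorem 4.1 of \citet{YN} asserts \eqref{eq:yn} with $8$ in place of $3$ and $41$ in place of $3/\sqrt2$. It has the same conditions on $\nu$ and $c_0$, and the stronger requirement
\[
\Delta\le\min\Big\{\frac{5\tau}{4(c_0\wedge c_1)\nu},\ \frac{4\tau^2}{(c_0\wedge c_1)\lambda\nu},\ \frac{\varepsilon}{2\lambda},\ 1\Big\}.
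\]
Corollary \ref{cor:yn} therefore contains it in full.

The bound \eqref{eq:yn} deteriorates when $c_0$ is small. Applying Theorem \ref{thm:main} twice removes this dependence on the start.

\begin{corollary}[$L_2$ Error Independent of the Start]\label{cor:free}
If $\bx\T v_0>4\varepsilon/\nu$ and $\Delta\le\varepsilon/(2\lambda)$, then the output satisfies
\[
\|v_t-\bx\|\le\sqrt{\frac{6\varepsilon}{\nu}}\ \wedge\ \frac{3\sqrt2\,\tau}{\nu}.
\]
\end{corollary}

\subsection{Examples}

\begin{example}[The Slow Rate Is Attained]\label{ex:sharp}
Fix $c\in(0,1)$ and unit vectors $\bx,v_0\in\mathbb R^2$ with $\bx\T v_0=c$. Let
\[
K=\{\alpha\bx+\beta v_0:\alpha,\beta\ge0\},\qquad
\bar A=\nu\bx\bx\T,\qquad E=c(1-c)\nu\,gg\T,\qquad g=\frac{\bx-v_0}{1-c}.
\]
For $y=\alpha\bx+\beta v_0\in K$ we have $|g\T y|=|\alpha-\beta|\le\|y\|$, with equality at $y=\bx$. Hence $\varepsilon=c(1-c)\nu$. Moreover $Av_0=c\nu\bx-c\nu(\bx-v_0)=c\nu v_0$, so the iteration stays at $v_0$. Its squared error is $2(1-c)=2\varepsilon/(c\nu)$. Since $\mu=0$, the first bound in \eqref{eq:main} is an equality.
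\end{example}

\begin{example}[A Start Outside the Cone]\label{ex:start}
In $\mathbb R^3$ let $K=\operatorname{span}(e_1,e_2)$, $\bx=e_1$, and
\[
\bar A=10\,e_1e_1\T,\qquad A=10(e_1-e_3)(e_1-e_3)\T+e_2e_2\T .
\]
Then $\nu=10$, $\varepsilon=\tau=1$ and $c_{\pm1}=(9\pm\sqrt{41})/20$. The unit vector $v_0=(1,1,1)\T/\sqrt3$ is not in $K$, but the other hypotheses of the original theorem hold with $c_0=1/2$ and small $\Delta$. We get $v_t=e_2$ for all $t\ge1$. The error is $\sqrt2$, whereas the asserted bound is $\sqrt{8/5}$.
\end{example}

\section{Discussions}\label{sec:disc}

One inequality accounts for both the stability of the iteration and its two error rates. Its proof assumes nothing about $E$ beyond the two restricted norms, so Theorem \ref{thm:main} also applies to indefinite and non-symmetric observations. For such matrices it bounds the error whenever the stopping rule is met, but we do not claim that the rule is always met.

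The bound of \citet[Theorem 4.2]{YN} for the two-start algorithm is expressed through the error of the well-initialized run. Either corollary can be substituted there, provided that this run starts in $K$. Their minimax lower bounds are separate results, which we have not revisited. We do not know whether the constant $\sqrt2$ in the fast rate of \eqref{eq:main} is optimal.

\appendix

\section{Preliminary Results}\label{app:tools}

\subsection{Constants}\label{app:const}

For $\nu\ge(3+2\sqrt2)\varepsilon$, the constants of \citet{YN} are the roots of $\nu y^2-(\nu-\varepsilon)y+\varepsilon$, namely
\[
c_{\pm1}=\frac{\nu-\varepsilon\pm\sqrt{(\nu-\varepsilon)^2-4\nu\varepsilon}}{2\nu}.
\]
(Their displayed formula writes $k$ for the eigengap.) The roots are real, with $0\le c_{-1}\le c_1$ and $c_1>0$.

\subsection{Useful Tools}

\begin{enumerate}
\item For all $y\in\mathbb R^p$ and $w\in K$ \citep{Mor},
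\begin{equation}\label{eq:moreau}
(\Pi_Ky)\T(y-\Pi_Ky)=0,\qquad w\T(y-\Pi_Ky)\le0 .
\end{equation}
These are the first-order conditions for the distance to $y$ along $s\,\Pi_Ky$ at $s=1$, and along $\Pi_Ky+sw$, $s\ge0$, at $s=0$.

\item Any $w\in K$ equals $(w+\bx)-\bx$, and $w+\bx\in K$. Hence $K\subseteq\mathcal T_K(\bx)$ and $\varepsilon\le\tau$.

\item The symmetric matrix $M=\bar A-\nu\bx\bx\T$ is $\bar A$ with its top eigenvalue lowered to $\mu$. Hence $M\bx=\mu\bx$ and $\|M\|_{op}=\mu$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{app:proof}

\subsection{Proof of Theorem \ref{thm:main}}

We argue by induction on $t$. Suppose that $u=v_{t-1}$ lies in $K\cap\mathbb S^{p-1}$ and $\bx\T u\ge c$. By \eqref{eq:moreau},
\[
\bx\T\Pi_KAu\ge\bx\T Au\ge c\lambda-\varepsilon>0 .
\]
So $v=v_t\in K\cap\mathbb S^{p-1}$ is well defined, and $b=\bx\T v$ is positive.

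\medskip\noindent\textbf{1). The basic inequality.}
Let $z=bv-\bx$. Then $z\T v=0$ and $\|z\|^2=-z\T\bx=1-b^2$. Since $\Pi_KAu$ is a positive multiple of $v$, \eqref{eq:moreau} gives
\[
z\T Au=z\T(Au-\Pi_KAu)=-\bx\T(Au-\Pi_KAu)\ge0 .
\]
Substituting $A=\nu\bx\bx\T+M+E$ and using $\bx\T u\ge c$, we obtain
\begin{equation}\label{eq:basic}
c\nu(1-b^2)=c\nu\|z\|^2\le z\T Eu+z\T Mu .
\end{equation}
The unit vectors $u,v,\bx$ lie in $K$, and $z,u$ lie in $\mathcal T_K(\bx)$. Therefore
\begin{equation}\label{eq:E}
z\T Eu\le(1+b)\varepsilon\ \wedge\ \tau\|z\| .
\end{equation}
Also, for every unit vector $w$,
\begin{equation}\label{eq:M}
z\T Mw=b\,v\T Mw-\mu\,\bx\T w\le\mu(b-\bx\T w).
\end{equation}

\medskip\noindent\textbf{2). The correlation stays at least $c$.}
Suppose that $b<c$. Then $z\T Mu\le0$ by \eqref{eq:M} with $w=u$. So \eqref{eq:basic} and \eqref{eq:E} give $c\nu(1-b)\le\varepsilon\le c\nu(1-c)$, which contradicts $b<c$. This completes the induction.

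\medskip\noindent\textbf{3). The two rates.}
Suppose that $\|u-v\|\le\Delta$. By \eqref{eq:M} with $w=v$ we have $z\T Mv\le0$, and hence
\[
z\T Mu\le z\T M(u-v)\le\mu\Delta\|z\| .
\]
Insert this and each of the two bounds in \eqref{eq:E} into \eqref{eq:basic}. Using $\|z\|\le1+b$ for the first, we get
\[
c\nu(1-b)\le\varepsilon+\mu\Delta,\qquad c\nu\|z\|\le\tau+\mu\Delta .
\]
Since $\|v-\bx\|^2=2(1-b)\le2\|z\|^2$, these give \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:yn}}

The number $c=c_0\wedge c_1$ is positive and lies in $[c_{-1},c_1]$. Thus $\nu c^2-(\nu-\varepsilon)c+\varepsilon\le0$, that is, $(1+c)\varepsilon\le c(1-c)\nu$. So Theorem \ref{thm:main} applies. Substituting $\mu\Delta\le\varepsilon/2\le\tau/2$ into \eqref{eq:main} gives the inequality in \eqref{eq:yn}. The equality holds because $\bx\T v_t>0$. \qed

\subsection{Proof of Corollary \ref{cor:free}}

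We have $\varepsilon<\nu/4$ and $\mu\Delta\le\varepsilon/2\le\tau/2$. If $\bx\T v_0\ge1/2$, the claim follows from Theorem \ref{thm:main} with $c=1/2$.

Otherwise take $c=\bx\T v_0$, for which $\varepsilon<c\nu/4\le c(1-c)\nu$. The theorem gives $\|v_t-\bx\|^2\le3\varepsilon/(c\nu)\le3/4$, so $\bx\T v_t\ge5/8$. As $\Delta\le1/8$, it follows that $\bx\T v_{t-1}\ge1/2$. Now apply the theorem with $c=1/2$ to the iteration started at $v_{t-1}$. \qed

\end{document}
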